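\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfz}{\mathbf{0}}
\newcommand{\bfs}{\mathbf{s}}

\title{A Short Proof that Gradient-Dependent Smoothness Conditions
Fail for Deep Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patel and Varner showed that the gradient of the cross-entropy loss of a
linear network with at least four layers is neither $\rho$-order nor
$\rho$-integrated Lipschitz continuous for any $\rho \geq 0$. We prove this by
setting every parameter to zero except one bias, after which the only
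calculation is the second derivative of one scalar function at the origin. The
proof needs only two layers, which is optimal.
\end{abstract}

\section{Introduction}\label{sec-intro}

The analysis of a gradient method usually starts from an assumption on how
quickly the gradient can change. Two such assumptions are classical. In the
definitions below, $D:\mathcal{X}\to\mathcal{Y}$ is a continuous map between
real or complex normed vector spaces. The case of interest is $D=\nabla f$ for
an objective $f:\R^p\to\R$.

\begin{definition}[Globally Lipschitz Continuous]\label{def-global}
We call $D$ globally Lipschitz continuous when one constant $C\geq0$ gives
$\norm{D(x_1)-D(x_2)}\leq C\norm{x_1-x_2}$ for all $x_1,x_2\in\mathcal{X}$.
\end{definition}

\begin{definition}[Locally Lipschitz Continuous]\label{def-local}
We call $D$ locally Lipschitz continuous when each point has an open ball
around it on which such an inequality holds, with $C$ depending on the ball.
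\end{definition}

Between these lie conditions that bound the local constant in terms of the
gradient norm \cite{zhang,chen,li}, most often by
$C_0+C_1\norm{\nabla f(x)}^\rho$. Patel and Varner formalized two versions of
this bound. Their main result is that both fail, for every $\rho\geq0$, for a
linear network with $N\geq4$ layers of any width that is trained for binary
classification \cite[Proposition 9]{pv}. Table~\ref{table-prior} places this
result among related ones. Note that failure at $\rho=1$ does not imply failure
at larger exponents.

\begin{table}[ht]
\centering
\caption{Networks known to violate a gradient-dependent smoothness bound.}
\label{table-prior}
\footnotesize
\begin{tabular}{p{2.7in}p{1.25in}p{1.5in}}
\toprule
\textbf{Problem} & \textbf{Bound Excluded} & \textbf{Reference}\\
\midrule
Linear, at least four layers, cross-entropy
 & Every $\rho\geq0$ & \cite[Propositions 7, 9]{pv}\\
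Feed forward, depth at least two, squared error or cross-entropy
 & $\rho=1$ & \cite{cooper24}\\
Two scalar weights, one sample, cross-entropy
 & $\rho=1$ & \cite[\S 2]{tyurin}\\
Two layers, squared error, regularized or balanced
 & $\rho=1$ & \cite[Appendix F]{alimisis}\\
One $\tanh$ unit, one sample, cross-entropy
 & Every nondecreasing function of $\norm{\nabla f}$
 & \cite[Proposition 5.2]{flynn}\\
\bottomrule
\end{tabular}
\end{table}

The proof in \cite{pv} is the only proof of the full statement that we know. It
computes every entry of the gradient along a sequence with weights $n^{-1}$ and
$n\log n$, bounds the gradient norm from both sides, and compares it with the
Hessian through an auxiliary sequence depending on $\rho$. A separate
equivalence theorem then carries the conclusion from one condition to the
other. The arguments for the smaller networks in \cite{tyurin,alimisis,flynn}
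also begin with formulas for the gradient and compare its size with that of the
Hessian.

We work instead at points where the gradient is \textit{zero by symmetry}. If
the only nonzero parameter is a bias $t$ in the last hidden layer, then the
loss is even along every coordinate line through that point, and its second
derivative along one of these lines is $t^2/4$. Either condition would bound
this quantity independently of $t$. Thus we need no formula for the gradient,
no comparison of growth rates, and no equivalence theorem, and the calculation
is the same for all depths, widths and exponents.

The ingredients have precedents. Producing stationary points by setting weight
matrices to zero is a familiar device; see in particular Cooper's families of
critical points \cite{cooper20}. Dinh et al.\ \cite{dinh} used rescaling to
obtain minimizers of rectifier networks with arbitrarily large Hessians. Flynn
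et al.\ \cite[Proposition 5.2]{flynn} exclude all growth rates at once by
holding the gradient norm at a fixed positive value. What we add is a choice of
points that reduces the theorem of \cite{pv} to a calculation in one
variable.\footnote{Our comparison with \cite{cooper24} is limited to its
announced result. We have not examined its proof, which may use related points,
and we claim no priority for the stationary points themselves.}

We recall the two conditions (\S\ref{sec-conditions}); give a short proof of
their ordering, which is also due to \cite{pv} (\S\ref{sec-ordering}); record
what they require at a stationary point (\S\ref{sec-stationary}); and apply
this to linear networks (\S\ref{sec-networks}). The main result is
Theorem~\ref{thm-main}. Its proof uses only Lemma~\ref{lem-stationary}, so a
reader interested in it alone may skip \S\ref{sec-ordering}.

\section{Smoothness Conditions}\label{sec-conditions}

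We use the formulations in \cite[Definitions 4 and 5]{pv}. The first goes back
to \cite{zhang,li} and the second to \cite{chen}. Throughout, $\rho\geq0$ and
$0^0=1$, and $\R^p$ carries the Euclidean norm.\footnote{Any other norm on
$\R^p$ changes only the constants.}

\begin{definition}[$\rho$-Order Lipschitz Continuous]\label{def-order}
We call $D$ $\rho$-order Lipschitz continuous when, for some $C_0,C_1\geq0$,
each $x\in\mathcal{X}$ has an open ball $B_x$ around it with
\begin{equation}\label{eqn-order}
\norm{D(x_1)-D(x_2)}\leq\left(C_0+C_1\norm{D(x)}^\rho\right)\norm{x_1-x_2}
\qquad\forall x_1,x_2\in B_x.
\end{equation}
\end{definition}

\begin{definition}[$\rho$-Integrated Lipschitz Continuous]\label{def-integrated}
We call $D$ $\rho$-integrated Lipschitz continuous when, for some
$C_0,C_1\geq0$ and all $x_1,x_2\in\mathcal{X}$,
\begin{equation}\label{eqn-integrated}
\norm{D(x_1)-D(x_2)}\leq
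\left(C_0+C_1\int_0^1\norm{D(x_1+s(x_2-x_1))}^\rho\,ds\right)\norm{x_1-x_2}.
\end{equation}
\end{definition}

\section{Ordering}\label{sec-ordering}

The four classes are related by \cite[\S 3]{pv}
\begin{equation}
\text{Globally}\underset{(I)}{\subset}\rho\text{-integrated}
\underset{(II)}{=}\rho\text{-order}\underset{(III)}{\subset}\text{Locally},
\end{equation}
with (I) strict for $\rho>0$ and (III) strict for $\rho\geq0$.

\medskip
\textbf{(I)} The inclusion follows by taking $C_1=0$. One example gives
strictness for all $\rho>0$. On $\R$, let $D(x)=x\log(1+x^2)$, which is the
gradient of a smooth function. Its derivative, $\log(1+x^2)+2x^2/(1+x^2)$, is
unbounded, so Definition~\ref{def-global} fails. However, $|D'|-|D|^\rho$ is
continuous and tends to $-\infty$ as $|x|\to\infty$. Hence
$|D'|\leq C_0+|D|^\rho$ for some $C_0\geq0$, and integrating between $x_1$ and
$x_2$ gives \eqref{eqn-integrated}.

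\medskip
\textbf{(II)} The next statement is \cite[Proposition 1]{pv}. In place of the
partition refinements used there, we adapt the textbook proof of the mean value
inequality \cite[\S 8.5]{dieudonne}.

\begin{proposition}\label{prop-equivalence}
For each $\rho\geq0$, Definitions~\ref{def-order} and \ref{def-integrated} are
equivalent.
\end{proposition}

\begin{proof}
Write $\omega(x)=C_0+C_1\norm{D(x)}^\rho$, which is continuous. If
\eqref{eqn-integrated} holds, choose a ball $B_x$ on which
$\omega\leq\omega(x)+1$. Since balls are convex, \eqref{eqn-order} holds with
$C_0+1$ in place of $C_0$.

Conversely, assume \eqref{eqn-order}. Fix $x_1,x_2\in\mathcal{X}$ and
$\epsilon>0$, and put $\gamma(s)=x_1+s(x_2-x_1)$. The set of $r\in[0,1]$ with
\begin{equation}\label{eqn-continuation}
\norm{D(\gamma(r))-D(x_1)}\leq
\norm{x_2-x_1}\int_0^r\left[\omega(\gamma(s))+\epsilon\right]ds
\end{equation}
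is closed and contains $0$, so it has a largest element $\tau$. Suppose
$\tau<1$. Take $r\in(\tau,1]$ so close to $\tau$ that
$\gamma(r)\in B_{\gamma(\tau)}$ and
$\omega(\gamma(\tau))\leq\omega(\gamma(s))+\epsilon$ for all $s\in[\tau,r]$. By
\eqref{eqn-order},
\begin{equation}
\norm{D(\gamma(r))-D(\gamma(\tau))}\leq
\norm{x_2-x_1}\int_\tau^r\left[\omega(\gamma(s))+\epsilon\right]ds.
\end{equation}
Adding this to \eqref{eqn-continuation} at $\tau$ gives
\eqref{eqn-continuation} at $r$, contradicting maximality. So $\tau=1$, and
letting $\epsilon\downarrow0$ gives \eqref{eqn-integrated}.
\end{proof}

\textbf{(III)} The constant in \eqref{eqn-order} is fixed on each $B_x$, which
gives the inclusion. Either network in \S\ref{sec-networks} shows that it is
strict.

\section{Continuity Conditions and Stationary Points}\label{sec-stationary}

Where the gradient vanishes, neither the exponent nor the choice between the
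two conditions matters.

\begin{lemma}\label{lem-stationary}
Let $f:\R^p\to\R$ be twice continuously differentiable. Then $\nabla f$ is
locally Lipschitz continuous. If $\nabla f$ also satisfies
Definition~\ref{def-order} or Definition~\ref{def-integrated}, then, wherever
$\nabla f(x)=\bfz$, every entry of $\nabla^2f(x)$ is at most $C_0+C_1$ in
absolute value.
\end{lemma}

\begin{proof}
The first claim holds because $\nabla^2f$ is bounded on each ball. For the
second, let $\nabla f(x)=\bfz$ and let $v$ be a standard basis vector. For
small $u>0$, we have $\norm{\nabla f}\leq1$ on the segment from $x$ to $x+uv$,
and either definition gives
\begin{equation}
\norm{\nabla f(x+uv)-\nabla f(x)}\leq(C_0+C_1)u.
\end{equation}
Dividing by $u$ and letting $u\downarrow0$ yields
$\norm{\nabla^2f(x)v}\leq C_0+C_1$.
\end{proof}

\section{Application to Deep Linear Neural Networks}\label{sec-networks}

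It remains to find stationary points at which a second partial derivative is
arbitrarily large. We do this for both networks of \cite[\S 5]{pv}. The two
arguments are independent.

\subsection{A Scalar Network without Biases}

The first network has three scalar linear hidden layers and a sigmoid output.
On the input--label pairs $(0,0)$ and $(1,1)$, its cross-entropy loss is, apart
from a positive factor and an additive constant,
\begin{equation}\label{eqn-scalar}
f(x)=\log\left(1+\exp(-x_1x_2x_3x_4)\right),\qquad x\in\R^4.
\end{equation}
The following is \cite[Lemma 6 and Proposition 7]{pv}.

\begin{proposition}\label{prop-scalar}
The gradient of \eqref{eqn-scalar} is locally Lipschitz continuous, but there
is no $\rho\geq0$ for which it is $\rho$-order or $\rho$-integrated Lipschitz
continuous.
\end{proposition}

\begin{proof}
Changing one coordinate of $(0,0,1,t)$ leaves the product $x_1x_2x_3x_4$ equal
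to zero, so this point is stationary for every $t$. Since
$\partial_1f(0,u,1,t)=-tu/2$, we have
$\partial_2\partial_1f(0,0,1,t)=-t/2$, which is unbounded. As $f$ is smooth,
Lemma~\ref{lem-stationary} gives both claims.
\end{proof}

\subsection{A Network of Arbitrary Depth and Width}

The second network has hidden weights $W_1,\ldots,W_{N-1}\in\R^{d\times d}$,
hidden biases $b_1,\ldots,b_{N-1}\in\R^d$, an output weight
$W_N\in\R^{1\times d}$ and an output bias $b_N\in\R$. We collect their entries
in $x\in\R^p$.\footnote{Here $p=(N-1)(d^2+d)+d+1$. The domain is written as
$\R^{Nd^2+Nd}$ in \cite{pv}. Adding coordinates on which $f$ does not depend
leaves the proof unchanged.} An input $z\in\R^d$ is sent to the logit $\eta_z$
by
\begin{equation}
h_0=z,\qquad h_i=W_ih_{i-1}+b_i\quad(1\leq i<N),\qquad
\eta_z=W_Nh_{N-1}+b_N.
\end{equation}
Let $\bfs_1=(1,0,\ldots,0)^\intercal\in\R^d$. The cross-entropy loss for the
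equally likely input--label pairs $(\bfz,0)$ and $(\bfs_1,1)$ is
\begin{equation}\label{eqn-deep}
f(x)=\tfrac12\log\left(1+\exp(\eta_{\bfz})\right)
+\tfrac12\log\left(1+\exp(-\eta_{\bfs_1})\right).
\end{equation}
This is the objective of \cite[\S 5.2]{pv}, because
$\eta+\log(1+e^{-\eta})=\log(1+e^\eta)$. The next theorem contains
\cite[Propositions 8 and 9]{pv}, the latter of which assumes $N\geq4$.

\begin{theorem}\label{thm-main}
Let $N,d\geq1$. The gradient of \eqref{eqn-deep} is locally Lipschitz
continuous. If $N\geq2$, there is no $\rho\geq0$ for which it is $\rho$-order
or $\rho$-integrated Lipschitz continuous.
\end{theorem}

\begin{proof}
Since $f$ is smooth, Lemma~\ref{lem-stationary} gives the first claim.

For $N\geq2$ and $t\in\R$, let $x^t$ be the point with $b_{N-1}=t\bfs_1$ and
all other parameters zero. At this point $W_N=\bfz$, $b_N=0$, and
$h_{N-1}=t\bfs_1$ for every input. Now add $u$ to a single coordinate of $x^t$.
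For every input $z$, the logit $\eta_z=W_Nh_{N-1}+b_N$ becomes $cu$, where
$c=t$ if the coordinate is the first entry of $W_N$, $c=1$ if it is $b_N$, and
$c=0$ otherwise. The loss therefore becomes
\begin{equation}
\tfrac12\log(1+e^{cu})+\tfrac12\log(1+e^{-cu})
=\log\left(2\cosh\frac{cu}{2}\right).
\end{equation}
This function of $u$ is even, so every partial derivative of $f$ vanishes at
$x^t$. Its second derivative at $u=0$ is $c^2/4$, so $\nabla^2f(x^t)$ has an
entry equal to $t^2/4$. Under either condition, Lemma~\ref{lem-stationary}
would give $t^2/4\leq C_0+C_1$ for all $t$, which is impossible.
\end{proof}

\begin{remark}
The hypothesis $N\geq2$ is necessary. For $N=1$, the logits are linear in $x$.
The functions $\eta\mapsto\log(1+e^{\pm\eta})$ have second derivatives in
$[0,1/4]$, so $\nabla^2f$ is bounded and $\nabla f$ is globally Lipschitz
continuous.
\end{remark}

\begin{remark}
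We have $f(x^t)=\log2$ and $\nabla f(x^t)=\bfz$ for all $t$. Hence, for
$N\geq2$, no real-valued function $\Phi$ satisfies
$\norm{\nabla^2f(x)}\leq\Phi(f(x),\nabla f(x))$ on all of $\R^p$. This also
rules out the $\ell$-smoothness condition of \cite{li} and, on the unrestricted
parameter space, the $(H_0,H_1)$-smoothness condition of \cite{alimisis}.
\end{remark}

\begin{remark}
The proof extends to any finite data set in which the label $1$ has frequency
$q\in(0,1)$. In $x^t$, set $b_N$ equal to $\beta=\log(q/(1-q))$. The loss along
a coordinate line is then $\log(1+e^{\beta+cu})-q(\beta+cu)$, with $c$ as
before. At $u=0$, its first derivative is $0$ and its second derivative is
$q(1-q)c^2$.
\end{remark}

\section{Conclusion}\label{sec-conclusion}

Both $\rho$-order and $\rho$-integrated Lipschitz continuity of the gradient
require the Hessian to be bounded on the set of stationary points. A linear
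classifier with biases and at least one hidden layer violates this requirement
along a single coordinate axis. This proves the theorem of Patel and Varner and
lowers its depth threshold from four layers to two. For other objectives,
examining the stationary points is an inexpensive first test of whether either
condition can hold on the whole parameter space.

\end{document}
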